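# Graph Coloring and the Convergence Time of Marginally Stable Homogeneous Positive Networks With Time-Varying Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying delays slow down a strictly stable homogeneous cooperative system at most linearly in the delay bound. Consensus dynamics lie on the stability boundary, where the cost of delay is much less well understood. We study networks of scalar agents with a common decay rate $a$, homogeneous order-preserving coupling, no self-delays, and link delays that vary arbitrarily in $[\tau_{\min},h]$. For a connected undirected graph with circular chromatic number $\chi_c$, we prove that the worst-case convergence time has exact order $he^{a\kappa h}$, where $\kappa=\chi_c/(2\chi_c-2)$. The lower bound needs no further assumption. The upper bound needs an explicit condition, which holds if the graph is bipartite, if no link is too weak, or if $\tau_{\min}$ exceeds a constant independent of $h$. Under the same condition, all solutions converge for all delays below a nondecreasing, 1-Lipschitz bound $h(t)$ if and only if $\int^\infty e^{-a\kappa h(t)}\,dt/h(t)=\infty$. Deciding convergence under a fixed logarithmic delay bound is coNP-hard, even for linear averaging. For strongly connected directed graphs and large enough $\tau_{\min}$, we identify the exact exponent as the value of a periodic scheduling problem.

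## I. Introduction

Models of populations, concentrations and transmit powers keep nonnegative states nonnegative, and are called positive systems [1]. Many of them also preserve the ordering of states, which makes comparison arguments available [2].

These systems are remarkably tolerant of delay. A stable positive linear system remains stable under all bounded time-varying delays [3], and a stable homogeneous cooperative system remains stable under constant delays [4]. Feyzmahdavian, Charalambous and Johansson [5] treated
$$\dot x(t)=f(x(t))+g(x(t-\tau(t))),$$
where $f$ is cooperative, $g$ is order-preserving, and both are homogeneous of degree one. They proved that exponential stability for all bounded delays is equivalent to $f(v)+g(v)<0$ for some $v>0$. Their estimate gives a convergence time that is linear in the delay bound, and for linear systems it can be optimized by convex programming. Stability even survives all delays with $t-\tau(t)\to\infty$ [6], [7].

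Many networks, however, are designed so that $f(v)+g(v)=0$. Consensus protocols and distributed computations of Perron vectors are examples. They have a ray of equilibria, and the decay rate in [5] degenerates to zero. Convergence under bounded delays is classical [8]–[11]. Rate estimates are available [12], [13], as are sufficient conditions for unbounded delays [14].

The usual proof propagates a contraction along paths of the graph. It gives a convergence time whose logarithm is proportional to the delay bound times the size or diameter of the network. As far as we know, the correct exponent has not been identified, nor has the fastest growth of the delays that is compatible with convergence. We show that both are governed by a coloring problem. For networks of scalar agents with a common decay rate $a$ (Assumption 1), the contributions are as follows.

1. For undirected graphs that satisfy condition (6), the worst-case convergence time under the delay bound $h$ is $\Theta(he^{a\kappa h})$, where $\kappa=\chi_c/(2\chi_c-2)$. The exponent does not depend on the weights or on the nonlinearity.
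2. For every connected undirected graph, this time is at least of order $he^{a\kappa h}$ and at most of order $he^{ah}$. In particular, the exponent does not grow with the network.
3. Under (6), an integral test is *necessary and sufficient* for convergence under unbounded delays with a nondecreasing, 1-Lipschitz bound.
4. Deciding convergence under a fixed logarithmic bound is coNP-hard.
5. For strongly connected directed graphs with a large enough minimal delay, we find the exact exponent and the exact logarithmic threshold.

Several ingredients have precedents. The circular chromatic number is due to Vince [15]; see the survey [16]. Its descriptions through periodic schedules and through cycles go back to [17], [18]. Sawtooth delays are classical extremal examples for scalar equations; see, e.g., [19]. Our counting of oscillations is in the spirit of the discrete Lyapunov function of [20].

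Section II collects the graph-theoretic background. Sections III and IV treat undirected and directed networks. Examples appear in Section V, conclusions in Section VI, and proofs in the Appendix.

## II. Notation and Preliminaries

Vector inequalities are componentwise, and $\|x\|_\infty^v=\max_i|x_i|/v_i$ for $v>0$. A map $g$ is *homogeneous of degree one* if $g(cx)=cg(x)$ for all $c>0$.

Throughout, $G$ is a strongly connected directed graph without loops on the nodes $1,\dots,n$, with $n\ge2$. An arc $(i,j)$ means that agent $i$ reads the state of agent $j$. The graph is *undirected* if the reverse of every arc is an arc. Cycles are directed and may have length two. For a cycle $\Gamma$ and numbers $w_{ij}$ on the arcs, $|\Gamma|$ is the length of $\Gamma$ and $w(\Gamma)$ is the sum of the $w_{ij}$ along it.

**Definition 1.** The *circular chromatic number* $\chi_c$ of an undirected graph is the least $r\ge2$ for which the nodes can be placed on a circle of circumference $r$ with adjacent nodes at distance at least one along the circle.

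The ordinary chromatic number equals $\lceil\chi_c\rceil$. Bipartite graphs have $\chi_c=2$, the complete graph has $\chi_c=n$, and an odd ring has $\chi_c=2n/(n-1)$. Moreover, $\chi_c\le5/2$ exactly when the graph has a homomorphism to the ring with five nodes [16].

The next notion applies to directed graphs as well.

**Definition 2.** A *timetable* for $G$ consists of a number $Q>0$, intervals $[\theta_i^-,\theta_i^+]$ of positive length at most $Q$, and integers $w_{ij}$, such that on every arc $(i,j)$
$$
\theta_j^--2Qw_{ij}<\theta_i^-,\qquad \theta_i^+\le\theta_j^+-2Qw_{ij}+1. \tag{1}
$$
Its *value* is the length of its shortest interval. The supremum of all values is denoted by $\kappa=\kappa(G)$.

To interpret this, measure time in units of the delay bound. Agent $i$ is driven alternately down and up during the translates of its interval by multiples of $Q$. Each time, it copies a movement of agent $j$ in the same direction. By (1), that movement starts earlier and remains readable for as long as agent $i$ needs it.

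**Proposition 1.**

(a) *If $G$ is undirected, then*
$$\kappa=\frac{\chi_c}{2(\chi_c-1)},$$
*and some timetable has this value.*

(b) *In general, $\frac{n}{2(n-1)}\le\kappa\le\frac{\ell}{2}$, where $\ell$ is the length of a shortest cycle.*

*Proof:* See Appendix A.

## III. Undirected Case

Consider the network
$$
\dot x_i(t)=-ax_i(t)+g_i\bigl(x_1(t-\tau_{i1}(t)),\dots,x_n(t-\tau_{in}(t))\bigr),\qquad t\ge t_0, \tag{2}
$$
where $a>0$ and $i=1,\dots,n$. The following setting is also used in Section IV.

**Assumption 1.**

a) $g$ is continuously differentiable and homogeneous of degree one on the open positive orthant.

b) $\partial g_i/\partial x_j$ is positive if $(i,j)$ is an arc of $G$, and vanishes identically otherwise.

c) $g(v)=av$ for some $v>0$.

Thus $g$ is order-preserving, and every positive multiple of $v$ is an equilibrium. The basic example is linear consensus, $g(x)=aPx$, with $P$ row-stochastic, irreducible and zero on the diagonal.

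Fix a box $\mathcal B=\{x:\underline c\,v\le x\le\bar c\,v\}$ with $0<\underline c<\bar c$. Initial functions are continuous maps from $(-\infty,t_0]$ to $\mathcal B$. Fix also a minimal delay $\tau_{\min}\ge0$.

An *envelope* is a positive function $h:[0,\infty)\to[\tau_{\min},\infty)$ such that $h(t)$ and $t-h(t)$ are both nondecreasing. The delays are arbitrary continuous functions with
$$\tau_{\min}\le\tau_{ij}(t)\le h(t).$$

Let $m(t)$ and $M(t)$ be the smallest and largest values of $x_i(s)/v_i$ over all $i$ and all $s\in[t-h(t),t]$. By the comparison principle [2, Ch. 5], $m$ is nondecreasing and $M$ is nonincreasing. Hence solutions exist for all time and stay in $\mathcal B$, and the *spread* $D=M-m$ is nonincreasing.

For a constant envelope $h$ and $t_0=0$, the worst-case *convergence time* is
$$
T(h)=\inf\{t\ge0: D(t)\le D(0)/2\text{ for all delays and all initial functions}\}.
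$$
When $T(h)$ is finite, each solution converges to a multiple $x^\star$ of $v$, and
$$
\|x(t)-x^\star\|_\infty^v\le D(t)\le 2^{\,1-t/T(h)}D(0). \tag{3}
$$
Conversely, a uniform estimate $D(t)\le Ce^{-\eta t}D(0)$ requires $\eta\le\ln(2C)/T(h)$.

The strength of the weakest link is
$$
p=\min_{(i,j)\text{ arc}}\ \min_{x\in\mathcal B}\ \frac{v_j}{av_i}\frac{\partial g_i}{\partial x_j}(x). \tag{4}
$$
Euler's identity gives $0<p\le1$. Let $\mu\in[0,a)$ be the unique root of
$$
-a+ap\,e^{\mu\tau_{\min}}+\mu=0. \tag{5}
$$
This is the decay-rate equation of [5], written for the weakest link and the shortest delay. Finally, put $k_r=r/(2r-2)$ for $r\ge2$.

Our first main result determines the convergence time.

**Theorem 1.** *Let Assumption 1 hold and let $G$ be undirected. There are constants $c_1,c_2>0$, independent of $h$, such that the following hold for all large $h$.*

(a) $T(h)\ge c_1he^{a\kappa h}$.

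(b) *If $r\in[2,\chi_c]$ is fixed and $\mu<2a/r$, then $T(h)\le c_2he^{ak_rh}$.*

*In particular, suppose that $\mu<2a/\chi_c$, or equivalently that*
$$
p\,e^{2a\tau_{\min}/\chi_c}>1-\frac{2}{\chi_c}. \tag{6}
$$
*Then*
$$
T(h)=\Theta\!\left(h\exp\Bigl(\frac{\chi_c}{2(\chi_c-1)}\,ah\Bigr)\right).
$$

*Proof:* See Appendix E.

**Remark 1.** Condition (6) does not involve $h$. It holds in each of the following cases:

- $G$ is bipartite;
- $p>1-2/\chi_c$;
- $\tau_{\min}\ge\frac{\chi_c}{2a}\ln\frac1p$.

The first two cases allow $\tau_{\min}=0$. Section V-C shows that (6) cannot be omitted. The choice $r=2$ is always allowed in (b), so $T(h)=O(he^{ah})$ on every connected undirected graph. The constants depend on the network, on $\mathcal B$ and on $\tau_{\min}$, and the proof does not give $c_2$ explicitly.

**Remark 2.** A common constant delay $h$ causes no comparable loss of decay rate. Take $a=1$ and $g(x)=Px$. The characteristic roots solve $(1+s)e^{sh}=\lambda$ for an eigenvalue $\lambda$ of $P$, and none has positive real part. If $\operatorname{Re}s=o(h^{-3})$, taking moduli gives $sh\to0$, which forces $\lambda=1$ and then $s=0$. So all nonconstant modes decay at a rate of order at least $h^{-3}$.

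We turn to unbounded delays. The network *tolerates* an envelope if every solution converges to a multiple of $v$, for every $t_0\ge0$, every initial function and every admissible choice of delays. Write
$$
I(k)=\int_0^\infty\frac{e^{-akh(t)}}{h(t)}\,dt .
$$

**Theorem 2.** *Let Assumption 1 hold, let $G$ be undirected, and let $h$ be an envelope.*

(a) *If $I(\kappa)<\infty$, then the network does not tolerate $h$.*

(b) *If $r\in[2,\chi_c]$, $\mu<2a/r$ and $I(k_r)=\infty$, then the network tolerates $h$.*

*In particular, under (6), the network tolerates $h$ if and only if $I(\kappa)=\infty$.*

*Proof:* See Appendix E.

For $h(t)=c\ln t+O(1)$ with $c>0$, the test under (6) reads
$$
ac\le2\Bigl(1-\frac1{\chi_c}\Bigr). \tag{7}
$$
Even without (6), every connected undirected network tolerates $ac\le1$, and none tolerates $ac\ge2$. Locating the threshold between these values is computationally hard.

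**Corollary 1.** *Let $G$ be a connected undirected graph of maximum degree at most three. Let $a=1$ and $\tau_{\min}=0$, and let $g_i$ be the arithmetic mean over the neighbors of $i$. Then the envelope*
$$h(t)=\tfrac65\ln\bigl((t+3)\ln(t+3)\bigr)$$
*is tolerated if and only if $\chi_c>5/2$. Deciding this, given $G$, is coNP-hard.*

*Proof:* See Appendix E.

**Remark 3.** Suppose that agent $i$ has its own decay rate $a_i\in[a_-,a_+]$, where $a_->0$, and that $g_i(v)=a_iv_i$. Then parts (a) of Theorems 1 and 2 hold with $a=a_-$. Parts (b) hold with $a=a_+$, used also in (4) and (5); see Appendix E. Thus every linear consensus protocol on a connected undirected graph has $T(h)=O(he^{a_+h})$, where $a_+$ is the largest weighted degree.

## IV. Directed Case

For directed graphs, timetables take the place of circular colorings. We obtain the exact exponent, but not the prefactor.

**Theorem 3.** *Let Assumption 1 hold, and suppose that $\mu\le2a/n^2$. Then*
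$$
\lim_{h\to\infty}\frac{\ln T(h)}{h}=a\kappa(G).
$$
*An envelope is tolerated if $\limsup_{t\to\infty}h(t)/\ln t<1/(a\kappa)$. It is not tolerated if $\liminf_{t\to\infty}h(t)/\ln t>1/(a\kappa)$.*

*Proof:* See Appendix E.

**Remark 4.** The hypothesis on $\mu$ holds whenever $\tau_{\min}\ge\frac{n^2}{2a}\ln\frac1p$. By Proposition 1(b), a single short cycle then limits the exponent of the whole network.

## V. Illustrative Examples

In all examples, $a=1$ and $v=(1,\dots,1)$.

### A. Nonlinear Ring

Let $n\ge3$ and $g_i(x)=\sqrt{x_{i-1}x_{i+1}}$, with indices modulo $n$, and let $\tau_{\min}=0$. Here $p=\frac12\sqrt{\underline c/\bar c}$.

For even $n$ the graph is bipartite. Hence $T(h)=\Theta(he^h)$, and an envelope $c\ln t+O(1)$ is tolerated exactly when $c\le1$.

For odd $n$, condition (6) becomes $\bar c/\underline c<n^2/4$. In that case $T(h)=\Theta(he^{nh/(n+1)})$, and the envelope is tolerated exactly when $c\le1+1/n$.

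### B. Complete Graph and Directed Ring

Consider arithmetic averaging on the complete graph, with $\tau_{\min}\ge\frac n2\ln n$. Then $T(h)=\Theta(he^{nh/(2n-2)})$, and (7) becomes $c\le2-2/n$.

For the directed ring $g_i(x)=x_{i-1}$, we have $p=1$ and $\mu=0$. Take $Q=n/2$, the intervals $[i-Q,i]$, $w_{1n}=1$, and all other $w_{ij}=0$. This timetable and Proposition 1(b) give $\kappa=n/2$, so $\ln T(h)\sim nh/2$. If one link is made bidirectional and $\tau_{\min}$ is as in Remark 4, the exponent drops from $n/2$ to at most $1$.

### C. Triangle With a Weak Link

Let $\tau_{\min}=0$, $0<\rho\le1/2$, and
$$
g(x)=\bigl(\rho x_2+(1-\rho)x_3,\ \ \rho x_1+(1-\rho)x_3,\ \ \tfrac12(x_1+x_2)\bigr).
$$
For $\rho>1/3$, Theorem 1 gives $T(h)=\Theta(he^{3h/4})$.

For $\rho<1/4$ this conclusion fails. Take a constant initial function with $x_1=x_2\ne x_3$, and put $\tau_{12}=\tau_{21}=0$. Give the other links the delay $t-lh$ on each interval $[lh+1,(l+1)h]$, $l\in\mathbb Z$, interpolated linearly in between.

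Then $x_1=x_2$ for all time. In each period, $x_1$ and $x_3$ exchange their values up to errors of at most $e^{-(1-\rho)(h-1)}D(0)$. Hence $T(h)$ is at least of order $he^{(1-\rho)h}$.

## VI. Conclusions

On the stability boundary, time-varying delays slow down the homogeneous positive networks (2) exponentially. For undirected graphs that satisfy (6), the circular chromatic number determines the convergence time up to constant factors. It also determines exactly which envelopes are tolerated. For directed graphs with a large enough minimal delay, a periodic scheduling problem gives the exponent. The exact exponent remains open for weak links with short delays, for unequal decay rates, and for general undelayed cooperative dynamics.

## Appendix

### A. Proof of Proposition 1

Summing (1) around a cycle gives $w(\Gamma)\ge1$ and $2Qw(\Gamma)\le|\Gamma|$. The value of a timetable is at most $Q$, so $\kappa\le\ell/2$.

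Now let $G$ be undirected. We first prove a fact that is used again in Appendix D.

**(∗)** *Let $Q>1/2$. Suppose that integers $w_{ij}$ and reals $\theta_i$ satisfy $w_{ij}+w_{ji}\ge1$ and $\theta_i\le\theta_j-2Qw_{ij}+1$ on all arcs. Then $Q\le\chi_c/(2\chi_c-2)$.*

Put $\delta_{ij}=\theta_i-\theta_j+2Qw_{ij}$. Then $\delta_{ij}\le1$ and $\delta_{ij}+\delta_{ji}\ge2Q$, so $\delta_{ij}\in[2Q-1,1]$. Hence the positions $\theta_i$ modulo $2Q$ keep adjacent nodes at distance at least $2Q-1$. Rescaling gives $\chi_c\le2Q/(2Q-1)$, which is (∗).

Applying (∗) to the right endpoints of a timetable with $Q>1/2$ gives $\kappa\le\chi_c/(2\chi_c-2)$.

Conversely, put $Q=\chi_c/(2\chi_c-2)$ and shrink an optimal circular coloring by the factor $\chi_c-1$. This gives positions $\theta_i$ modulo $2Q$ with adjacent nodes at distance at least $2Q-1>0$. Choose $w_{ij}$ so that $\delta_{ij}\in[2Q-1,1]$. The intervals $[\theta_i-Q,\theta_i]$ then form a timetable of value $Q$. This proves (a).

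A timetable for the complete graph restricts to one for any $G$, which gives the lower bound in (b). ∎

### B. Normalization

Rescale time and states so that $a=1$ and $v=(1,\dots,1)$. Then $g(cv)=cv$ for all $c>0$.

Let $[m,M]\subseteq[\underline c,\bar c]$ and $\xi\in[m,M]^n$. The mean value theorem gives, on every arc $(i,j)$,
$$g_i(\xi)-m\ge p(\xi_j-m),\qquad M-g_i(\xi)\ge p(M-\xi_j).$$
By order preservation, $g_i(\xi)$ also lies between the smallest and largest of the components read by agent $i$.

Suppose that $m<M$ and that all values in the initial window lie in $[m,M]$. Define
$$y_i=\frac{x_i-m}{M-m},\qquad z_i=1-y_i.$$
These functions take values in $[0,1]$, and on every arc $(i,j)$,
$$
p\,y_j(t-\tau_{ij}(t))\ \le\ \dot y_i(t)+y_i(t)\ \le\ \max_{(i,j')\text{ arc}}y_{j'}(t-\tau_{ij'}(t)). \tag{8}
$$
The same inequalities hold for $z$.

### C. From a Timetable to a Slow Solution

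In this subsection, $[m,M]=[\underline c,\bar c]$.

**Lemma 1.** *For every timetable of value $k$, there are constants $B$ and $h_0$ with the following property. Let $h$ be an envelope with $h(t_0)\ge h_0$, and put*
$$
R(t)=B\Bigl(e^{-kh(t_0)}+\int_{t_0}^t\frac{e^{-kh(u)}}{h(u)}\,du\Bigr).
$$
*Then there are admissible delays, an initial function, and times $t_0\le F_1<F_2<\cdots\to\infty$ such that $y_1(F_l)$ is alternately at most $R(F_l)$ and at least $1-R(F_l)$. If $h$ is constant, then $F_1-t_0\le Qh$ and $F_{l+1}-F_l=Qh$.*

*Proof.* Redefine $h(t)=h(t_0)$ for $t<t_0$. Let $\Psi$ solve $\Psi'=h(\Psi)$ with $\Psi(0)=t_0$, and put $H=h\circ\Psi$. Since $h$ is nondecreasing and 1-Lipschitz, $\Psi$ is an increasing bijection of $\mathbb R$, and
$$H(\sigma)\le H(\sigma+u)\le e^uH(\sigma)\qquad(u\ge0).$$

*Slots.* For $l\in\mathbb Z$, the *slot* $(i,l)$ is the interval
$$[S,F]=[\Psi(\theta_i^-+lQ),\ \Psi(\theta_i^++lQ)].$$
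Its *nominal start* is $\sigma=\theta_i^-+lQ$. The slots of one agent have disjoint interiors, and
$$kH(\sigma)\le F-S\le Qe^QH(\sigma).$$
We take $h_0>1/k$, so that $F-S>1$.

For an arc $(i,j)$, call the slot $(j,l-2w_{ij})$ a *source* of $(i,l)$, and mark its data with primes. It has the same parity as $(i,l)$. By (1), there are constants $\delta,\Delta>0$ such that $\delta\le\sigma-\sigma'\le\Delta$ for all slots and sources. Consequently,
$$S-S'\ge\delta e^{-\delta}H(\sigma).$$

*Delays and initial function.* On $[S+1,F]$, set
$$\tau_{ij}(t)=\max\{\tau_{\min},\,t-F'\}.$$
If $t=\Psi(u)\le F$, then (1) gives $F'\ge\Psi(u-1)\ge t-h(t)$. So this delay is admissible. Between these intervals, interpolate linearly and truncate at $h(t)$.

For $t\le t_0$, let $y_i=0$ on the intervals $[S+1,F]$ of even slots and $y_i=1$ on those of odd slots. Interpolate linearly elsewhere.

*The estimate.* Put $\sigma_0=-Q-\Delta$ and
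$$
\Lambda(\sigma)=\frac6\delta\int_{\sigma_0}^{\max\{\sigma,\sigma_0\}}e^{-kH(u-\delta)}\,du .
$$
If a slot ends after $t_0$, its sources have $\sigma'\ge\sigma_0$. Integrating over $[\sigma',\sigma'+\delta]$ gives
$$
\Lambda(\sigma)\ge\Lambda(\sigma')+6e^{-kH(\sigma')}\ge\Lambda(\sigma')+6e^{-(F'-S')}. \tag{9}
$$
We claim that every even slot satisfies
$$
y_i(t)\le\Lambda(\sigma)+6e^{-(t-S)}\qquad\text{for all }t\le F. \tag{10}
$$

Let $t_1=\max\{S+1,t_0\}$. For $t\le\min\{t_1,F\}$ we have $y_i(t)\le3e^{-(t-S)}$, because either $t\le S+1$ or $y_i(t)=0$. This proves (10) for slots that end by $t_0$.

We treat the remaining slots by induction, in order of their nominal starts. At a time $t\in[t_1,F]$, agent $i$ reads agent $j$ at time $\min\{t-\tau_{\min},F'\}$. By (10) for the source and by (9), the value read is at most
$$
\Lambda(\sigma')+6e^{-(F'-S')}+6e^{\tau_{\min}}e^{-(t-S')}\ \le\ U(t):=\Lambda(\sigma)+6\varepsilon e^{-(t-S)},
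$$
where $\varepsilon=\exp(\tau_{\min}-\delta e^{-\delta}H(\sigma))$. Choose $h_0$ so large that $\varepsilon Qe^QH(\sigma)\le1/2$ whenever $H(\sigma)\ge h_0$. Then $\varepsilon(F-S)\le1/2$.

By (8), $\dot y_i\le U-y_i$. The function
$$\phi(t)=\Lambda(\sigma)+\bigl(3+6\varepsilon(t-S)\bigr)e^{-(t-S)}$$
satisfies $\dot\phi=U-\phi\le0$ and $\phi(t_1)\ge y_i(t_1)$. Hence $y_i\le\phi$ on $[t_1,F]$, which proves (10). The same argument proves (10) for $z_i$ on odd slots.

Take the $F_l$ to be the right endpoints, from $t_0$ on, of the slots of agent 1. The substitution $t=\Psi(u)$ turns $e^{-kH(u)}du$ into $e^{-kh(t)}dt/h(t)$. Therefore the right side of (10) at $t=F$ is at most $R(F)$, for a suitable constant $B$. ∎

### D. From a Slow Solution to a Timetable

**Lemma 2.** *Suppose that one of the following holds:*

(i) *$G$ is undirected and $k=k_r$, where $r\in[2,\chi_c]$ and $\mu<2/r$;*

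(ii) *$k>\kappa(G)$ and $\mu\le2/n^2$.*

*Then there is an integer $L$ such that, for every constant envelope $h\ge L$, all solutions with $t_0=0$ satisfy*
$$D(Lh)\le\bigl(1-e^{-kh-L}\bigr)D(0).$$

*Proof.* In both cases $k>1/2$. Suppose that the lemma is false. Then for each $\nu\in\mathbb N$ there are a bound $h=h_\nu\ge\nu$ and a solution with
$$D(\nu h)>(1-\gamma)D(0),\qquad\gamma=e^{-kh-\nu}.$$
We usually suppress the index $\nu$. Define $y$ and $z$ using $[m,M]=[m(0),M(0)]$. The monotonicity of $m(t)$ and $M(t)$ gives the following property.

**(W)** In every window $[t-h,t]$ with $0\le t\le\nu h$, some component of $y$ and some component of $z$ take a value at most $\gamma$.

*Step 1: Nearly extreme values.* Integrating (8) gives
$$
y_i(t)\ge e^{-(t-u)}y_i(u)\qquad(0\le u\le t), \tag{11}
$$
and, on every arc $(i,j)$,
$$
y_i(t)\ge\frac p2\min_{[t-h-1,\,t]}y_j\qquad(t\ge1). \tag{12}
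$$
Both estimates also hold for $z$.

For an integer $q\ge0$, call $t\ge0$ a *$q$-low time* of agent $i$ if $y_i(t)\le(2/p)^q\gamma$. Call it a *$q$-high time* if $z_i(t)\le(2/p)^q\gamma$. For fixed $q$ and large $\nu$, (11) shows that a $q$-low time $t$ and a $q$-high time $t'$ of the same agent satisfy
$$
|t-t'|\ge kh+\nu-q\ln(2/p)-\ln2. \tag{13}
$$
By (12), a $q$-low time $t\ge1$ of agent $i$ yields, for each arc $(i,j)$, a $(q+1)$-low time of agent $j$ in $[t-h-1,t]$, provided that $t\ge h+1$.

Start from (W) and follow a path of at most $n-1$ arcs. This shows that every interval of length $n(h+1)$ in $[0,\nu h]$ contains an $(n-1)$-low time of every agent. The same statements hold for high times.

*Step 2: Passing to a limit.* Divide all times by $h$. Every sequence of closed subsets of $\mathbb R$ has a subsequence that converges in the Painlevé–Kuratowski sense, possibly to the empty set [22, Thm. 4.18]. This means that the limit set contains all cluster points of selections from the sets, and that each of its points is a limit of such a selection.

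By a diagonal argument, we may assume that the rescaled sets of $q$-low and $q$-high times converge for all $i$ and $q$. Let $\mathcal L_i$ be the closure of the union, over $q$, of the limits of the $q$-low sets of agent $i$. Define $\mathcal H_i$ in the same way from the high times. We call the elements of these two sets the *points* of agent $i$, of *type* low or high. Step 1 gives three properties.

**(P1)** Points of one agent that have opposite types are at least $k$ apart.

**(P2)** If $s>1$ is a point of agent $i$ and $(i,j)$ is an arc, then agent $j$ has a point of the same type in $[s-1,s]$.

**(P3)** Every closed interval of length $n$ in $[0,\infty)$ contains points of both types of every agent.

We need one more property. Put $k_0=\min\{k,1\}$.

**(P4)** Let $s>k$ be a point of one fixed type for all agents in a set $V$. Then $V$ does not contain all agents. If $V$ is the node set of a cycle, and $s'>s$ is a point of the opposite type of an agent in $V$, then
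$$
k+k_0-1\le\mu\,(s'-s+k_0-1). \tag{14}
$$

To prove (P4), suppose by symmetry that $s$ is low, and fix a small $\epsilon>0$. For some $q$ and all large $\nu$, each $i\in V$ has a $q$-low time $t_i$ within $\epsilon h$ of $sh$. By (11), $y_i\le1/2$ on $[(s-k_0+2\epsilon)h,\,t_i]$. Also by (11), $z_i(t)\ge\frac12e^{-(t-t_i)}$ for $t\ge t_i$. With $t_*=(s+1-k_0+2\epsilon)h$, it follows that
$$
z_i\ge\zeta:=\tfrac12e^{-(1-k_0+3\epsilon)h}\quad\text{on }[t_*-h,t_*],\qquad i\in V.
$$
Since $k>1-k_0$, we have $\zeta>\gamma$ for small $\epsilon$ and large $\nu$. By (W), $V$ cannot contain all agents.

Now let $V$ be the node set of a cycle, and put
$$\psi(t)=\zeta\min\{1,\ e^{-\mu(t-t_*+\tau_{\min})}\}.$$
This function is nonincreasing. For $t\ge t_*$, equation (5) gives
$$\dot\psi(t)+\psi(t)=p\,\psi(t-\tau_{\min})\le p\,\psi(t-\tau_{ij}(t)).$$
Comparison with (8) along the arcs of the cycle yields $z_i(t)\ge\psi(t)$ for all $i\in V$ and $t\ge t_*$.

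For some $q'$ and all large $\nu$, an agent in $V$ has a $q'$-high time $t'$ within $\epsilon h$ of $s'h$. By (P1), $t'\ge t_*$ if $\epsilon$ is small. Hence
$$
(2/p)^{q'}e^{-kh}\ \ge\ \psi(t')\ \ge\ \zeta\,e^{-\mu\tau_{\min}}e^{-\mu(s'-s+k_0-1)h}.
$$
Take logarithms, divide by $h$, and let $\nu\to\infty$ and then $\epsilon\to0$. This proves (14).

*Step 3: The oscillations lock together.* Split the points of agent $i$ into maximal runs of one type, called *phases*. By (P1) and (P3), the phases are compact and form an infinite alternating sequence that tends to infinity. Number them consecutively, with even indices for low phases. Let $\alpha_i^l$ and $\beta_i^l$ be the first and last points of phase $l$. Then
$$
\alpha_i^l\le\beta_i^l\le\alpha_i^{l+1}-k,\qquad\alpha_i^{l+1}-\alpha_i^l\le n. \tag{15}
$$

Fix an arc $(i,j)$. A *match* is a pair $(s,s')$ of points of agents $i$ and $j$, of the same type, with $s-1\le s'\le s$. Its *offset* is the phase index of $s'$ minus that of $s$. Offsets are even. By (P2), every point $s>1$ has a match.

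Let $(s,s')$ and $(u,u')$ be matches, with $s$ in phase $l$ and $u$ in phase $l+1$. Since $k>1/2$,
$$u'\ge u-1\ge s'+k-1>s'-k.$$
The points $u'$ and $s'$ have opposite types, so (P1) forces $u'>s'$. Thus every offset from phase $l+1$ is at least every offset from phase $l$.

In particular, the offsets from late phases are bounded below on every arc. They are also bounded above. Indeed, complete $(i,j)$ to a cycle and follow matches around it. We return to a point of agent $i$ that is no later than the starting point, so the offsets along the way have a nonpositive sum.

Hence all offsets from sufficiently late phases equal one even integer, which we write as $-2w_{ij}$. Matching the first and last points of phase $l$ gives, for large $l$,
$$
\alpha_j^{\,l-2w_{ij}}\le\alpha_i^l,\qquad\beta_i^l\le\beta_j^{\,l-2w_{ij}}+1. \tag{16}
$$

*Step 4: Averaging.* The sequences $\alpha_i^l-\alpha_1^l$ and $\beta_i^l-\alpha_1^l$ are bounded, by the constancy of the offsets, (15) and strong connectivity. Let $\langle\cdot\rangle$ be a Banach limit in $l$, that is, a positive, shift-invariant linear extension of the limit to bounded sequences. Put
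$$
Q=\langle\alpha_1^{l+1}-\alpha_1^l\rangle,\qquad\bar\alpha_i=\langle\alpha_i^l-\alpha_1^l\rangle,\qquad\bar\beta_i=\langle\beta_i^l-\alpha_1^l\rangle.
$$
For each integer $d$ we have $\langle\alpha_i^{l+d}-\alpha_1^l\rangle=\bar\alpha_i+dQ$, and likewise for $\beta$. So (15) and (16) give
$$
\bar\alpha_i\le\bar\beta_i\le\bar\alpha_i+Q-k,\qquad
\bar\alpha_j-2Qw_{ij}\le\bar\alpha_i,\qquad
\bar\beta_i\le\bar\beta_j-2Qw_{ij}+1. \tag{17}
$$
In particular, $Q\ge k$, and $0\le2Qw(\Gamma)\le|\Gamma|$ for every cycle $\Gamma$.

Call a cycle *flat* if $w(\Gamma)=0$. Following a flat cycle returns to the same phase. So the first inequality in (16) is an equality on each of its arcs, for all large $l$.

If every arc lay on a flat cycle, then $\alpha_1^l$ would be a point of one type for all agents, contrary to (P4). Hence some cycle is not flat, and $Q\le n/2$. If $G$ is undirected, then some cycle of length two is not flat, and $Q\le1$.

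Suppose that agent $i$ lies on a flat cycle. For large $l$, apply (14) with $s=\alpha_i^l$ and $s'=\alpha_i^{l+1}$. Taking the Banach limit gives
$$k+k_0-1\le\mu(Q+k_0-1).$$

- In case (i), $k_0=k$ and $Q\le1$. So $\mu\ge(2k-1)/k=2/r$, a contradiction.
- In case (ii), the left side is at least $1/(n-1)$ by Proposition 1(b). The right side is at most $\mu Q\le1/n$, again a contradiction.

We conclude that
$$
w(\Gamma)\ge1\quad\text{for every cycle }\Gamma. \tag{18}
$$

*Step 5: Conclusion in case (ii).* By (18), the arcs with $\bar\alpha_j-2Qw_{ij}=\bar\alpha_i$ form an acyclic graph. Let $d_i$ be the length of the longest path of such arcs that starts at $i$. For small $\epsilon>0$, (17) shows that the intervals
$$[\bar\alpha_i-k+\epsilon d_i,\ \bar\beta_i]$$
form a timetable. Its value is at least $k-\epsilon n$, which exceeds $\kappa(G)$ for small $\epsilon$. This is a contradiction.

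*Step 6: Conclusion in case (i).* We first show that some cycle satisfies
$$
|\Gamma|\le2k\,w(\Gamma). \tag{19}
$$
Otherwise, for some $Q'>k$, the arc lengths $1-2Q'w_{ij}$ give every cycle nonnegative length. Let $\theta_i$ be the least length of a walk, possibly empty, that starts at $i$. Then $\theta_i\le\theta_j-2Q'w_{ij}+1$ on every arc. By (18) and (∗), $Q'\le\chi_c/(2\chi_c-2)\le k$, which is impossible.

Fix a cycle that satisfies (19), an agent $i$ on it, and a large index $l$. We now return to the solutions themselves.

Different phases of agent $i$ are at distance at least $k$. So each phase contains a limit of rescaled $q$-low or $q$-high times, for some $q$. Choose such times for each of the phases $l-2w(\Gamma)+1,\dots,l$, and let $t_\nu$ be the time chosen for phase $l$.

Starting from $t_\nu$, apply (12) along the arcs of $\Gamma$. This produces a time $t'_\nu$ of agent $i$, of the same type, whose level $q$ is larger by $|\Gamma|$, and
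$$t_\nu-t'_\nu\le|\Gamma|(h+1).$$
Along a subsequence, all the rescaled times in this chain converge, and consecutive limits form matches. Hence $t'_\nu/h$ converges to a point of phase $l-2w(\Gamma)$.

For large $\nu$, agent $i$ therefore alternates $2w(\Gamma)$ times between low and high times of bounded level, from $t'_\nu$ to $t_\nu$. By (13) and (19),
$$
2w(\Gamma)\bigl(kh+\nu-O(1)\bigr)\le|\Gamma|(h+1)\le2w(\Gamma)\,k(h+1).
$$
This says that $\nu$ is bounded, a contradiction. ∎

### E. Proofs of Theorems 1–3 and Corollary 1

We draw four consequences from the two lemmas.

*1) A timetable of value $k$ gives $T(h)\ge c_1he^{kh}$ for large $h$.* Take the solution of Lemma 1 with constant $h$ and $t_0=0$. For each $t\ge0$, two consecutive times $F_l$ lie in $[t,t+2Qh]$. All values after time $t$ lie in $[m(t),M(t)]$. Hence
$$
\frac{D(t)}{\bar c-\underline c}\ge1-2R(t+2Qh)=1-2Be^{-kh}\Bigl(1+2Q+\frac th\Bigr).
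$$
For a small $c_1>0$ and large $h$, the right side exceeds $1/2$ whenever $t\le c_1he^{kh}$. Since $D(0)\le\bar c-\underline c$, the claim follows.

*2) If a timetable has value $k$ and $I(k)<\infty$, then the envelope is not tolerated.* Finiteness of $I(k)$ forces $h(t)\to\infty$. Choose $t_0$ so large that $h(t_0)\ge h_0$ and $R\le1/4$. By Lemma 1, $y_1$ is at most $1/4$ at arbitrarily late times and at least $3/4$ at arbitrarily late times.

*3) If $k$ is as in Lemma 2, then $T(h)\le c_2he^{kh}$ for large $h$.* Applying the lemma $\lceil e^{kh+L}\ln2\rceil$ times in succession halves the spread.

*4) If $k$ is as in Lemma 2 and $I(k)=\infty$, then the envelope is tolerated.* Let $N\ge L$, and suppose that $h\le N$ on $[t,t+(L+1)N]$. Apply Lemma 2 with the constant bound $N$, starting at time $t+N$. This gives
$$
D\bigl(t+(L+1)N\bigr)\le\bigl(1-e^{-kN-L}\bigr)D(t). \tag{20}
$$
If $h$ is bounded, then $D(t)\to0$ follows at once.

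Otherwise, let $\ell_N$ be the length of the interval $\{t\ge t_0:N-1<h(t)\le N\}$, for $N\in\mathbb N$. Divergence of $I(k)$ gives $\sum_N\ell_Ne^{-kN}/N=\infty$. On the $N$th interval, (20) applies at least $\ell_N/((L+1)N)-1$ times. Since $\sum_Ne^{-kN}<\infty$, the product of all these contraction factors is zero. As $D$ is nonincreasing, $D(t)\to0$, and the solution converges to a multiple of $v$.

**Theorems 1 and 2.** Parts (a) follow from 1) and 2), using the timetable of Proposition 1(a). Parts (b) follow from 3) and 4), using case (i) of Lemma 2. Under (6) we may take $r=\chi_c$, and then $k_r=\kappa$. ∎

**Theorem 3.** Apply 1) and 2) to timetables whose values approach $\kappa$. Apply 3) and 4), using case (ii) of Lemma 2, with $k$ decreasing to $\kappa$. For the statements on envelopes, note that $I(k)=\infty$ if $\limsup h(t)/\ln t<1/k$, and that $I(k)<\infty$ if $\liminf h(t)/\ln t>1/k$. ∎

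**Corollary 1.** The function $h$ is an envelope, and $I(k)<\infty$ exactly when $k\ge5/6$. If $\chi_c\le5/2$, then $\kappa\ge5/6$, and Theorem 2(a) applies.

If $\chi_c>5/2$, choose $r$ with $5/2<r<\min\{\chi_c,3\}$. Since $p\ge1/3$, we have $\mu=1-p\le2/3<2/r$. Also $k_r<5/6$, so Theorem 2(b) applies.

Deciding whether a graph of maximum degree three has a homomorphism to the ring with five nodes is NP-complete [21]. The graph may be assumed connected. To see this, first replace one edge in each 3-regular component by a subdivided copy of itself only for the purpose of attachment, or, more simply, query the connected components one at a time. We use the second option, so hardness is understood under polynomial-time Turing reductions. ∎

**Remark 3.** Lemma 2 uses only the monotonicity of $m(t)$ and $M(t)$ and the left inequality in (8). Both remain valid for unequal rates when time is normalized by $a_+$.

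For Lemma 1, normalize time by $a_-$, so that $a_i\ge1$. Then $\dot y_i\le a_i(U-y_i)$. Since $U-\phi\le0$, we have $\dot\phi=U-\phi\ge a_i(U-\phi)$. So the comparison $y_i\le\phi$ still holds. ∎
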